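# How Much Memory Can Task Affinity Afford? Sharp Thresholds for Knowledge Sharing in Multi-Task Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unmanned aerial vehicle (UAV) swarm-based multi-task federated learning (FL), each task keeps its own model and borrows gradients from the tasks whose cumulative affinity to it is positive. The cumulative affinity is a moving average with memory factor $\ell$. In this paper, we determine for which $\ell$ this rule prevents negative transfer. For $M$ tasks whose sample counts differ by a factor of at most $\rho$, the exact threshold is
$$\ell^*=\frac{2}{2+(M-2)\rho},$$
which equals $2/M$ for balanced tasks. For $\ell\le\ell^*$, training converges at the rate $\mathcal O(1/\sqrt T)$ on smooth nonconvex losses, with no task similarity assumption. For every $\ell>\ell^*$, bounded unbiased noise can drive a convex loss to infinity, however small the learning rate. A change in the aggregation weights removes the threshold. We then study the learning rate under exact gradients. Without memory, its critical value for nonconvex $L$-smooth losses is of order $1/(ML)$. For convex losses with frozen predictors, the dependence on $M$ disappears at every memory factor. In that setting the memoryless rule matches the contraction factor of gradient descent for learning rates up to $1/(2L)$, and this constant is sharp.

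## I. Introduction

Images collected by a UAV swarm can serve several learning tasks at once, such as scene recognition and fire detection. Yang et al. [1] proposed an FL framework in which each ground emergency vehicle (EV) trains one task and exchanges feature extractor gradients with the other EVs. To exclude harmful gradients, they adapted the task affinity of Fifty et al. [2]. Each EV tries every foreign gradient, smooths the observed relative loss reductions over time, and admits the tasks with a positive score. The analysis in [1] bounds the change of the loss in one round for given sharing sets. It does not use the affinity rule, and its error terms do not vanish with the learning rate.

Several studies provide guarantees for learning from foreign gradients. Chayti et al. [3] and Philippenko et al. [4] analyzed weighted averages of gradients that are all evaluated at the receiver's model. Even et al. [5] allowed each agent to evaluate its gradient at its own model, as in [1], but used a positive semidefinite mixing matrix built from known bounds on task differences.

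Other studies test a gradient before using it. Fifty et al. [2] proved a one-step comparison between two candidate partners for strongly convex losses. Du et al. [6] proved convergence when an auxiliary gradient is filtered by its current cosine with the exact main gradient. In Byzantine-tolerant learning, Xie et al. [7] ranked workers by the current decrease of a validation loss. Regatti et al. [8] averaged such information over time, and proved convergence for a strongly convex loss under stationary multiplicative attacks, using the scores as linear weights. None of these results covers a smoothed score followed by a threshold and an average over the admitted tasks.

This paper shows that the last combination has a sharp stability limit. The contributions are as follows:

- We prove that the affinity rule of [1] guarantees convergence under unbiased noise if and only if $\ell\le\ell^*$. The positive result allows nonconvex losses, task-specific predictors and time-varying associations. We also give an aggregation rule that is safe for every $\ell$.
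- We show that the factor $1/M$ in our learning rate condition is necessary, even with exact gradients, no memory and identical tasks.
- For strongly convex losses with exact gradients and frozen predictors, we prove linear convergence for every $\ell$ at a learning rate independent of $M$. For $\ell=0$, we find the largest learning rate at which the largest task gradient never increases.

## II. System Model

### A. Federated Learning System

There are $M\ge2$ tasks. Task $m$ has parameters $w_m=[w_m^s,w_m^u]$ and loss $F_m$. The feature extractors $w_m^s$ have a common dimension. The predictors $w_m^u$ are task-specific and may be absent. Let $F(w)=\frac1M\sum_mF_m(w_m)$, and write
$$g_{m,t}=\nabla F_m(w_{m,t}),\qquad \Gamma_t=\max_m\|g_{m,t}\|.$$
Given a learning rate $\eta>0$ and a memory factor $\ell\in[0,1)$, round $t=0,1,\dots$ proceeds as follows.

- **(Step 1 Association and Local Training)** EV $m$ receives a gradient estimate $G_{m,t}=[G^s_{m,t},G^u_{m,t}]=g_{m,t}+\xi_{m,t}$ from UAVs holding $D_{m,t}>0$ samples. Its model without sharing would be $z_{m,t}=w_{m,t}-\eta G_{m,t}$.

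- **(Step 2 Pairwise Trial)** For $i\ne m$, let
$$e_{i,m,t}=[G^s_{i,t}-G^s_{m,t},\,0],\qquad \theta_{i,m,t}=\frac{D_{i,t}}{D_{i,t}+D_{m,t}}.$$
Sharing with task $i$ alone would give the model $z_{m,t}-\eta\theta_{i,m,t}e_{i,m,t}$. The affinity is
$$\Theta^t_{i\to m}=1-\frac{F_m(z_{m,t}-\eta\theta_{i,m,t}e_{i,m,t})}{F_m(z_{m,t})}.\tag{1}$$

- **(Step 3 Admission)** Starting from $\Upsilon^{-1}_{i\to m}=0$, EV $m$ sets
$$\Upsilon^t_{i\to m}=\ell\Upsilon^{t-1}_{i\to m}+(1-\ell)\Theta^t_{i\to m},\qquad S_{m,t}=\{m\}\cup\{i\ne m:\Upsilon^t_{i\to m}>0\}.\tag{2}$$

- **(Step 4 Knowledge Sharing)** The predictor uses its own gradient. The extractor uses the sample-weighted mean of the gradients in $S_{m,t}$. Equivalently,
$$w_{m,t+1}=z_{m,t}-\eta\bar e_{m,t},\qquad \bar e_{m,t}=\sum_{i\in S_{m,t}\setminus\{m\}}c_{i,m,t}\,\theta_{i,m,t}\,e_{i,m,t},\tag{3}$$
where
$$c_{i,m,t}=\frac{D_{i,t}+D_{m,t}}{\sum_{j\in S_{m,t}}D_{j,t}}.\tag{4}$$

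### B. Affinity Model

Two conventions make the scheme of [1] precise. First, the trial update with two gradients is the aggregation rule of Step 4 applied to that pair. Second, the loss evaluated by EV $m$ is $F_m$ itself, so we do not model a gap between training and validation data.

Only ratios of sample counts matter, and we treat the counts as positive real numbers. We omit the indices $m,t$ when they are clear, and write $a^+=\max(a,0)$.

## III. Problem Analysis and Problem Formulation

### A. Problem Analysis

A gradient is scored in a pair but applied in a group. The factor $c_i$ is the fraction of the tested displacement that is actually applied. It equals $1$ when task $i$ is admitted alone and decreases as other tasks are admitted. With memory, a task can therefore earn credit in a crowded round and spend it in an empty one.

For example, take three balanced tasks and $\ell=0.8$. Suppose that task 2 has a small affinity $a>0$ to task 1 in a round where task 3 is also admitted. To first order, task 1 gains $2a/3$. In the next round, let the affinity be $-3a/4$ and let task 3 be rejected. Task 2 remains admitted because $0.8a>3a/4$. Task 1 now loses $3a/4$, which exceeds its earlier gain. We will show that this effect is the only obstruction at small learning rates, and that unbiased noise can trigger it.

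### B. Problem Formulation

***Assumption 1.*** Each $F_m$ is positive and has an $L$-Lipschitz gradient.

***Assumption 2.*** There is $\rho\ge1$ such that $D_{i,t}\le\rho D_{j,t}$ for all $i,j,t$. The counts are otherwise arbitrary and may depend on the training history.

***Assumption 3.*** With $\mathbb E_t$ denoting expectation conditional on the rounds before $t$,
$$\mathbb E_t\max_m\|\xi_{m,t}\|^2\le\sigma^2,\qquad \|\mathbb E_t\xi_{m,t}\|\le\zeta.$$

The errors of different tasks may be correlated. The constant $\zeta$ covers the bias caused by scheduling UAVs with heterogeneous data. No relation between the tasks is assumed.

We call $\ell$ *safe* for $(M,\rho)$ if every instance satisfying these assumptions with $\zeta=0$ obeys
$$\lim_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1{MT}\sum_{t=0}^{T-1}\sum_{m=1}^M\mathbb E\|g_{m,t}\|^2=0.\tag{5}$$
Training the tasks separately satisfies (5). The problem is to find all safe memory factors.

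## IV. Convergence Analysis

### A. The Memory Threshold

Define the applied affinity and the stored credit of task $m$ by
$$X_{m,t}=\sum_{i\in S_{m,t}\setminus\{m\}}c_{i,m,t}\Theta^t_{i\to m},\qquad Q_{m,t}=\frac{\ell}{1-\ell}\sum_{i\ne m}(\Upsilon^t_{i\to m})^+.$$
Let $\Lambda=\exp\big(\ell(M-1)/(1-\ell)\big)$.

**Lemma 1.** *Under Assumptions 1 and 2,*
$$F_m(w_{m,t+1})\le(1-X_{m,t})F_m(z_{m,t})+L\eta^2\max_{i\ne m}\|e_{i,m,t}\|^2.\tag{6}$$
*If $\ell\le\ell^*$, then also*
$$X_{m,t}\ge Q_{m,t}-Q_{m,t-1},\qquad 0\le Q_{m,t}\le\ln\Lambda.\tag{7}$$

The proof is in Appendix A. By (7), any first-order harm is paid for by a decrease of the stored credit. This leads to the following theorem.

**Theorem 1.** *Let Assumptions 1–3 hold. If $\ell\le\ell^*$ and $\eta\le1/(32\Lambda ML)$, then*
$$\frac1{MT}\sum_{t=0}^{T-1}\sum_{m=1}^M\mathbb E\|g_{m,t}\|^2\le\frac{4F(w_0)}{\eta T}+34\Lambda L\eta\sigma^2+2\Lambda\zeta^2.\tag{8}$$

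*Proof:* See Appendix B.

**Remark 1:** For $M\ge3$, the inequality $\ell\le2/M$ gives $\ln\Lambda\le2(M-1)/(M-2)\le4$, so $\Lambda$ is bounded by an absolute constant. With $\zeta=0$, choosing $\eta$ of order $T^{-1/2}$ gives the rate $\mathcal O(1/\sqrt T)$. With exact gradients, a constant $\eta$ gives $\mathcal O(1/T)$. For $M=2$ we have $\ell^*=1$, so every memory factor is safe.

We next prove the converse. For $\ell\in(0,1)$, let $R$ be the least nonnegative integer with $\ell^{R+2}(2-\ell)<(1-\ell)^3$, and put
$$\psi(\ell)=\ell(1-\ell)\big(1-\ell(1-\ell)\big)^R.$$
Thus $\psi(\ell)>0$, and $\psi(\ell)=\ell(1-\ell)$ for $\ell\le1/3$.

**Theorem 2.** *Let $M\ge3$, $\rho\ge1$ and $L,\sigma>0$.*

*(a) For every $\ell\in(\ell^*,1)$, there is an instance satisfying Assumptions 1–3, with scalar convex losses, constant sample counts, $\zeta=0$ and $|\xi_{m,t}|\le\sigma$, that has the following property. For each $\delta>0$ there is an initial point from which, with probability at least $1-\delta$,*
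$$\liminf_{t\to\infty}\frac{F_1(w_{1,t})}{t}>0\qquad\text{for every }\eta\in(0,1].$$
*On this event, $|g_{1,t}|$ equals a positive constant independent of $t$ and $\eta$.*

*(b) If $\psi(\ell)>\ell^*$, the error vectors can in addition be independent and identically distributed (i.i.d.) across rounds.*

*Proof:* See Appendix C.

Theorems 1 and 2 together show that **$\ell$ is safe if and only if $\ell\le\ell^*$.**

**Remark 2:** In these instances, task 1 has exact gradients and would converge on its own. By part (b), every fixed positive memory factor fails under i.i.d. noise once $M$ is large. Moreover, as $\ell^*\to0$, such failure begins at $\ell=\ell^*+\mathcal O(\ell^{*2})$. The use of rare, large gradients that receive too little weight follows the counterexample to Adam of Reddi et al. [9]. Here the loss of weight is caused by the other admitted tasks.

**Remark 3:** Replace (4) by the constant $c_{i,m,t}=1/(M-1)$. Then (6) still holds, and (7) holds for every $\ell$ with $Q_{m,t}/(M-1)$ in place of $Q_{m,t}$. Hence Theorem 1 holds for this rule for all $\ell\in[0,1)$, with $\Lambda=\exp(\ell/(1-\ell))$ and without Assumption 2. The rule needs no additional communication or loss evaluation.

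### B. The Critical Learning Rate

Separate gradient descent converges for every $\eta<2/L$, whereas Theorem 1 requires a learning rate of order $1/(ML)$. This requirement cannot be removed.

**Theorem 3.** *Let $M\ge4$, $\ell=0$, $\rho=1$ and $\sigma=0$. For every $\eta>162/((M-3)L)$, there are scalar losses satisfying Assumption 1 and initial points such that $\Gamma_t=1$ for all $t$ and $F_m(w_{m,t})\to\infty$ for every $m$. If $M$ is even, all tasks can have the same loss.*

*Proof:* See Appendix D.

**Remark 4:** Two admitted gradients together move the model beyond either trial point, which can raise its loss by order $L\eta^2$. Two descending tasks can inflict this increase on $M-2$ others while lowering their own losses by only order $\eta$. The proof lets the tasks take turns descending.

### C. Convex Tasks

Convexity removes the dependence on $M$. The appropriate measure of progress is now the largest gradient norm.

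**Theorem 4.** *Let Assumption 1 hold and let $\sigma=0$. Suppose that the predictors are absent, or frozen and omitted from $w_m$. Let every $F_m$ be $\mu$-strongly convex, with $\mu\ge0$.*

*(a) If $\ell=0$ and $\eta\le1/(2L)$, then for arbitrary sample counts,*
$$\Gamma_{t+1}\le(1-\eta\mu)\Gamma_t.$$

*(b) For every $\eta>1/(2L)$, there is an instance with $\ell=0$ and identical strongly convex quadratic losses in which $\Gamma_1>\Gamma_0$.*

*(c) For any $\ell\in[0,1)$, if Assumption 2 holds and $\eta\le(1-\ell)^2/(400\rho L)$, then*
$$\Gamma_t^2\le(1-\eta\mu/4)^t\,\Gamma_0^2.$$

*Proof:* See Appendix E.

**Remark 5:** The factor $1-\eta\mu$ in (a) is optimal, because identical tasks with identical initial points perform ordinary gradient descent. Part (b) shows that $1/(2L)$ is the exact limit for monotonicity. It does not assert divergence above that limit.

## V. Numerical Results

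Table I evaluates the threshold. We report no training experiments.

**Table I: The memory threshold $\ell^*$**

| | $M=2$ | $M=3$ | $M=4$ | $M=10$ |
|---|---|---|---|---|
| $\rho=1$ | $1$ | $2/3$ | $1/2$ | $1/5$ |
| $\rho=2$ | $1$ | $1/2$ | $1/3$ | $1/9$ |

The experiments in [1] use $\ell=0.8$ with two, three and four tasks. This value is safe for two tasks. It is unsafe for three or four, even under a perfectly balanced association. This is a worst-case statement and is consistent with the gains reported in [1]. The rule in Remark 3 makes $\ell=0.8$ safe for every $M$.

## VI. Conclusion

We determined the exact memory threshold of affinity-based knowledge sharing and gave an aggregation rule that removes it. We also showed that the admissible learning rate falls with the number of tasks for nonconvex losses, but not for convex losses with exact gradients and frozen predictors. Our results concern stability and do not quantify the acceleration that sharing may bring. The exact threshold for i.i.d. noise at fixed $M$, and the extension of Theorem 4 to trained predictors, remain open.

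## VII. Appendix

We use the following standard facts [10]. If $f$ has an $L$-Lipschitz gradient, then
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.$$
If such an $f$ is positive, then $\|\nabla f\|^2\le2Lf$, so $\sqrt f$ is $\sqrt{L/2}$-Lipschitz. If it is $\mu$-strongly convex, then
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\max\Big\{\mu\|x-y\|^2,\ \tfrac1L\|\nabla f(x)-\nabla f(y)\|^2\Big\},\tag{9}$$
and the gradient step $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz for $\eta\le1/L$.

### A. Proof of Lemma 1

Let $h=\nabla F_m(z)$ and $E=\max_i\|e_i\|$. Smoothness gives
$$F_m(z)\Theta_{i\to m}\le\eta\theta_i\langle h,e_i\rangle+\tfrac L2\eta^2\theta_i^2E^2.$$
Multiply by $c_i$ and sum over the admitted $i\ne m$. Since $\theta_i\le1$ and $\sum_ic_i\theta_i\le1$, we obtain
$$F_m(z)X_{m,t}\le\eta\langle h,\bar e\rangle+\tfrac L2\eta^2E^2.$$
Since $\|\bar e\|\le E$, smoothness also gives
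$$F_m(z-\eta\bar e)\le F_m(z)-\eta\langle h,\bar e\rangle+\tfrac L2\eta^2E^2.$$
Adding these two inequalities proves (6).

By Assumption 2, every count is at most $\rho(D_i+D_m)/2$. Hence $\ell^*\le c_i\le1$ for every admitted $i$. For $\ell\le\ell^*$, it follows from (2) that
$$(1-\ell)X_{m,t}=\sum_{i:\,\Upsilon^t_{i\to m}>0}c_i\big(\Upsilon^t_{i\to m}-\ell\Upsilon^{t-1}_{i\to m}\big)\ge\ell\sum_{i\ne m}\Big((\Upsilon^t_{i\to m})^+-(\Upsilon^{t-1}_{i\to m})^+\Big).$$
This is the first part of (7). Positivity of $F_m$ gives $\Theta\le1$ and thus $\Upsilon\le1$, which proves the second part.

For the rule in Remark 3, we still have $\sum_ic_i\theta_i\le1$. The constant $c_i$ factors out of the last display, and the remaining inequality holds for every $\ell<1$. ∎

### B. Proof of Theorem 1

Let $V_{m,t}=F_m(w_{m,t})\exp(Q_{m,t-1})$, which is determined before round $t$. Lemma 1 and $1-X\le\exp(-X)$ give
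$$V_{m,t+1}\le\exp(Q_{m,t-1})F_m(z_{m,t})+\Lambda L\eta^2\max_i\|e_{i,m,t}\|^2.$$
Since $\|e_{i,m,t}\|\le2\max_j\|G_{j,t}\|$, the conditional mean of the last maximum is at most $8\Gamma_t^2+8\sigma^2$.

Write $g=g_{m,t}$ and $b=\mathbb E_t\xi_{m,t}$. As $\eta L\le1$,
$$\begin{aligned}\mathbb E_tF_m(z_{m,t})&\le F_m(w_{m,t})-\eta\langle g,g+b\rangle+\tfrac\eta2\|g+b\|^2+\tfrac L2\eta^2\sigma^2\\&\le F_m(w_{m,t})-\tfrac\eta2\|g\|^2+\tfrac\eta2\zeta^2+\tfrac L2\eta^2\sigma^2.\end{aligned}$$
Using $1\le\exp(Q_{m,t-1})\le\Lambda$, we get
$$\mathbb E_tV_{m,t+1}\le V_{m,t}-\tfrac\eta2\|g_{m,t}\|^2+\Lambda\Big(\tfrac\eta2\zeta^2+\tfrac{17}2L\eta^2\sigma^2+8L\eta^2\Gamma_t^2\Big).$$
The learning rate condition implies
$$8\Lambda L\eta^2\Gamma_t^2\le\frac{\eta}{4M}\sum_m\|g_{m,t}\|^2.$$
Average over $m$, take expectations and sum over $t<T$. Since $V_{m,0}=F_m(w_{m,0})$ and $V_{m,T}\ge0$, dividing by $\eta T/4$ gives (8). ∎

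### C. Proof of Theorem 2

*1) Reduction to a noise process.* Let $(x_t,y_t)$ be a bounded process in $\mathbb R^2$ with $\mathbb E_t(x_t,y_t)=0$. Define $\hat x_t=\sum_{j=0}^t\ell^jx_{t-j}$, and define $\hat y_t$ likewise. For a fixed $\gamma>0$, put
$$\phi_t=\begin{cases}\ell^*x_t,&\hat x_t\ge\gamma,\ \hat y_t\ge\gamma,\\ x_t,&\hat x_t\ge\gamma,\ \hat y_t\le-\gamma,\\ x_t^+,&\text{otherwise}.\end{cases}$$
We claim that it suffices to find such a process and a constant $\kappa>0$ with
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\phi_t\le-\kappa\quad\text{almost surely}.\tag{10}$$

By rescaling, assume $|x_t|,|y_t|\le\sigma$. Let $H(w)=|w|$ for $|w|\ge1$ and $H(w)=(1+w^2)/2$ otherwise. For small $\tau\in(0,1]$ and $0<\epsilon\le\min(1,L,\sigma)$, consider the following instance:

- Task 1 has $F_1=\epsilon H$, $D_1=1$ and $\xi_{1,t}=0$.
- Task 2 has $F_2\equiv1$, $D_2=1$ and $\xi_{2,t}=x_t$.
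- Each task $i\ge3$ has $F_i\equiv1$, $D_i=\rho$ and $\xi_{i,t}=\tau y_t$.

Then $G_{i,t}=\xi_{i,t}$ for $i\ge2$. Write $w_t,z_t$ for the iterates of task 1.

Suppose that $w_r\ge W\ge2\sigma+2$ for all $r\le t$. Every update or trial moves the model by at most $\sigma$, so all points evaluated through round $t$ lie where $F_1(w)=\epsilon w$. Therefore
$$\Theta^r_{i\to1}=\frac{\eta\theta_i(\xi_{i,r}-\epsilon)}{z_r},\qquad \Big|\frac{z_t}{z_{t-j}}-1\Big|\le\frac{2j\sigma}{W}.$$
It follows that
$$\bigg|\frac{z_t\Upsilon^t_{i\to1}}{(1-\ell)\eta\theta_i}-\sum_{j=0}^t\ell^j\xi_{i,t-j}\bigg|\le\frac{\epsilon}{1-\ell}+\frac{4\sigma^2}{W(1-\ell)^2}.\tag{11}$$
Choose $\tau$, then $\epsilon$, then $W$, so that $\tau\sigma+\epsilon\le\kappa/8$ and the right side of (11) is below $\tau\gamma$. These choices do not depend on $\eta\in(0,1]$.

In the first case of $\phi_t$, all tasks are admitted and $G_{2,t}$ has weight $\ell^*/2$. In the second, task 2 is the only foreign task admitted and has weight $1/2$. Its weight always lies in $[0,1/2]$. Hence
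$$w_{t+1}-w_t\ge-\eta(\phi_t/2+\kappa/8).$$
By (10), $Z=\sup_{T\ge0}\sum_{t<T}(\phi_t/2+\kappa/4)$ is almost surely finite, and it depends only on the noise. Choose $w_0$ such that $\Pr(Z\le w_0-W)\ge1-\delta$. On this event, induction gives
$$w_t\ge w_0-\eta Z+\eta\kappa t/8\ge W+\eta\kappa t/8$$
for all $t$. Thus $F_1(w_t)$ grows linearly and $g_{1,t}=\epsilon$, as claimed.

*2) The process for (a).* Fix an integer $n\ge2$ and a small $p>0$. We prescribe $(\hat x_t,\hat y_t)$ and recover the noise from $x_t=\hat x_t-\ell\hat x_{t-1}$ and $y_t=\hat y_t-\ell\hat y_{t-1}$, where $\hat x_{-1}=\hat y_{-1}=0$.

Time is divided into cycles, each entered with $(\hat x,\hat y)\in[-1,1]^2$. In each round, toss a coin with heads probability $p$.

- On tails, the cycle ends. Set $(\hat x_t,\hat y_t)=(-1,-1)$ if this was its first toss, and $(1,-1)$ otherwise.
- On heads, use the unique value for which $\mathbb E_t(\hat x_t,\hat y_t)=\ell(\hat x_{t-1},\hat y_{t-1})$.
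- After $n$ heads, stop tossing. Set $x_t=y_t=0$ until both filtered values lie in $[-1,1]$, and end the cycle.

The noise is unbiased. For fixed $n$ and $p$, both the noise and the cycle lengths are bounded.

Let $(A_j,B_j)$ be the filtered values after $j$ heads in a cycle. Then
$$A_1=\frac{\ell A_0+1-p}{p},\qquad A_j=\frac{\ell A_{j-1}-(1-p)}{p}\ \ (j\ge2),\qquad B_j=\frac{\ell B_{j-1}+1-p}{p}.$$
Put $u=1+\ell A_0\ge1-\ell$. For fixed $n$ and $1\le j\le n$, we have $p^jA_j=\ell^{j-1}u+\mathcal O(p)$, uniformly in the starting values. For small $p$, therefore, $A_j,B_j\ge1$. Take $\gamma=1$.

The $j$th head occurs with probability $p^j$ and gives $\phi=\ell^*(A_j-\ell A_{j-1})$. A tail at toss $j\ge2$ occurs with probability $p^{j-1}(1-p)$ and gives $\phi=1-\ell A_{j-1}$. All other rounds have $\phi=0$. Conditional on the past, the expected sum of $\phi$ over a cycle is thus
$$u\Big(\ell^*\sum_{j=0}^{n-1}\ell^j-\sum_{j=1}^{n-1}\ell^j\Big)+\mathcal O(p).$$
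As $n\to\infty$, the bracket tends to $(\ell^*-\ell)/(1-\ell)<0$. Choose $n$ large and then $p$ small, so that the expected sum is bounded above by a negative constant. The strong law for bounded martingale differences, together with the bounded cycle length, gives (10).

*3) The process for (b).* Choose $p<\ell(1-\ell)$ with $p(1-p)^R>\ell^*$. Toss independent coins with heads probability $p$, and set
$$(x_t,y_t^0)=\Big(\frac1p-1,\ \frac1{1-\ell}\Big)\ \text{ on heads},\qquad (x_t,y_t^0)=(-1,-1)\ \text{ on tails}.$$
If round $t$ or round $t-1$ is a head, then $\hat x_t\ge\ell/p-1/(1-\ell)>0$. On a head, $\hat y^0_t\ge1$.

Call a round *exposed* if it completes the pattern of $R$ tails, one head and one tail. In such a round,
$$\hat y_t^0\le-1+\frac{\ell}{1-\ell}-\sum_{j=2}^{R+1}\ell^j+\frac{\ell^{R+2}}{(1-\ell)^2}=-(1-\ell)+\frac{\ell^{R+2}(2-\ell)}{(1-\ell)^2}<0.$$
Let $2\gamma$ be the smallest of these three margins.

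To center the second coordinate, put $y_t=y^0_t-I_t\,\mathbb E[y^0_t]/q$, where the $I_t$ are independent Bernoulli variables of mean $q$, independent of the coins. Then $(x_t,y_t)$ is bounded, i.i.d. and has mean zero.

Let $N=\lceil q^{-1/2}\rceil$. Except with probability at most $qN$, the last $N$ indicators vanish. In that case $|\hat y_t-\hat y_t^0|=\mathcal O(\ell^N/q)$, which is below $\gamma$ for small $q$. Then $\phi_t=\ell^*(1/p-1)$ on heads, $\phi_t=-1$ in exposed rounds, and $\phi_t\le0$ on other tails. In the exceptional case, $\phi_t\le1/p$.

Thus, after finitely many rounds, $\phi_t$ is bounded above by a fixed function of the last $\max(N,R+2)$ draws, whose mean is
$$(1-p)\big(\ell^*-p(1-p)^R\big)+\mathcal O(\sqrt q).$$
This is negative for small $q$. The strong law for finitely dependent sequences gives (10). ∎

### D. Proof of Theorem 3

We prescribe a trajectory and then construct losses that produce it.

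*1) Trajectory.* Form $P=\lfloor M/2\rfloor$ disjoint pairs of tasks. The hypothesis gives $(P-1)\eta L>81$. Divide time into phases of $N+2n$ rounds, where $n=\lceil3/(2\eta L)\rceil$. The pairs take turns *leading* a phase, and all other tasks *follow*.

Within a phase, let $u_t$ decrease from $1$ to $0$ in $n$ equal steps, remain at $0$ for $N$ steps, and return to $1$ in $n$ equal steps. All models start at $0$. In round $t$, a leader has derivative $-1$ and moves right by $\eta$. A follower has derivative $-u_t$ and moves right by $\eta(2+u_t)/3$.

*2) Losses.* Set $F_m'=-1$ on $(-\infty,0]$. On $[w_{m,t},w_{m,t+1}]$, define $F'_m$ as follows.

- For a leader, it equals $-1$.
- For a follower with $u_t\ne u_{t+1}$, it interpolates linearly from $-u_t$ to $-u_{t+1}$. Its slope has magnitude at most $3/(2n\eta)\le L$.
- For a follower with $u_t=u_{t+1}=0$, the interval has length $a=2\eta/3$. The derivative is a negative triangle on the first $4a/9$ and a positive triangle on the remaining $5a/9$, with slopes $\pm L$.

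Each $F_m'$ is continuous and $L$-Lipschitz. In the third case, the loss increases across the interval by
$$\frac L4\Big(\frac{25}{81}-\frac{16}{81}\Big)a^2=\frac{La^2}{36}=\frac{L\eta^2}{81}.$$
The last quarter of the interval contributes $La^2/32$, which is larger. Hence $F_m(w_{m,t}+\eta/2)<F_m(w_{m,t})$.

*3) Verification.* Tasks with equal derivatives have zero affinity and are rejected. If $u_t=1$, every task therefore moves by $\eta$, as prescribed.

If $u_t<1$, a trial between a leader and a follower has displacement $\eta(1+u_t)/2$. For the leader, this is worse than its own step, so it admits nobody. For the follower, it is better than its own step. In the second case this holds because the loss strictly decreases on the interval, and in the third it follows from the preceding calculation. A follower thus admits exactly the two leaders and moves by $\eta(2+u_t)/3$.

Over $P$ consecutive phases, each loss increases by at least
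$$(P-1)N\frac{L\eta^2}{81}-N\eta-2nP\eta,$$
which is positive for large $N$. So $F_m'$ is periodic on $[0,\infty)$ with positive mean. Consequently $F_m$ is bounded below and tends to infinity along the trajectory. Adding a constant makes it positive without changing any admission decision. The leaders give $\Gamma_t=1$ in every round.

For even $M$, the derivatives on $[0,\infty)$ are shifts of one periodic function. We can then give all tasks the same loss and shift their initial points instead. ∎

### E. Proof of Theorem 4

Let $k=\eta L$. For a fixed task with loss $f=F_m$, write $h_t=\nabla f(z_t)$ and $v_t=g_t+\bar e_t$. Then $w_{t+1}=w_t-\eta v_t$. Since $v_t$ is a convex combination of task gradients, $\|v_t\|\le\Gamma_t$. Smoothness gives
$$\|g_{t+1}-h_t\|\le k\|\bar e_t\|.\tag{12}$$

*1) Proof of (a).* An admitted task satisfies $f(z_t-\eta\theta_ie_i)<f(z_t)$. Convexity gives $\langle h_t,e_i\rangle>0$, so $\langle h_t,\bar e_t\rangle\ge0$. By (12), $\langle g_{t+1},\bar e_t\rangle\ge-k\|\bar e_t\|^2$. For $k\le1/2$, this yields
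$$\|g_{t+1}+\bar e_t\|^2\ge\|g_{t+1}\|^2+(1-2k)\|\bar e_t\|^2\ge\|g_{t+1}\|^2.$$
Now $\eta(g_{t+1}+\bar e_t)=z_t-z_{t+1}$, and $z_t,z_{t+1}$ are the images of $w_t,w_{t+1}$ under the gradient step. Therefore
$$\|g_{t+1}\|\le(1-\eta\mu)\|v_t\|\le(1-\eta\mu)\Gamma_t.$$

*2) Proof of (b).* Let $a=1/(2k)<1$. Since $(1-k)(1+a)<a$, there is $b>0$ with $a^2+b^2>1$ and $(1-k)b^2<a(1-a)$. Choose $\epsilon>0$ such that
$$1+\epsilon^2<a^2+b^2,\qquad a(1-a)-(1-k)b(b+\epsilon)>0.$$
Give all tasks the loss $f(x,y)=1+\frac12(\mu x^2+Ly^2)$. Task 1 has count $n$ and initial gradient $(a,b)$. There are $n^2$ other tasks, each with count $1$ and initial gradient $(1,-\epsilon)$. Thus $\Gamma_0^2=a^2+b^2$.

For task 1, the inner product $\langle h_0,e_i\rangle$ tends to $a(1-a)-(1-k)b(b+\epsilon)$ as $\mu\to0$. It is therefore positive for small $\mu>0$. Since $\theta_i=1/(n+1)$, all tasks are admitted for large $n$, with total weight $n/(n+1)$. As $n\to\infty$ and then $\mu\to0$, the next gradient of task 1 tends to $(a,b+k\epsilon)$. Its norm exceeds $\Gamma_0$.

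*3) Proof of (c).* Assume $\Gamma_0>0$, since otherwise no model moves. Set
$$J=\frac1{1-\ell},\qquad K=44\rho J,\qquad \lambda=1-4Kk,\qquad R_t^2=(1-\eta\mu/4)^t\,\Gamma_0^2.$$
The hypothesis $k\le1/(400\rho J^2)$ gives $\lambda\ge(1+\ell)/2$. For each task, define
$$s_t=R_t^2-\|g_t\|^2,\qquad b_t=s_t+\|g_t-h_t\|^2.$$
We have $s_0\ge0$. We prove by induction, for all tasks simultaneously, that
$$s_{t+1}\ge\lambda b_t\ge0.\tag{13}$$
This implies (c). Assume (13) in all rounds before $t$. Then $\Gamma_r\le R_r$ for $r\le t$, and $0\le b_{t-j}\le\lambda^{-j}b_t$ for $j\le t$.

We first bound the affinities of a task $i\ne m$. For $r\le t$, the inequality $\|g_r+e_{i,r}\|\le R_r$ gives $2\langle g_r,e_{i,r}\rangle\le s_r-\|e_{i,r}\|^2$. Also,
$$\langle h_r-g_r,e_{i,r}\rangle\le\|h_r-g_r\|^2+\tfrac14\|e_{i,r}\|^2.$$
By convexity,
$$f(z_r)\Theta^r_{i\to m}\le\eta\theta_{i,r}\langle h_r,e_{i,r}\rangle\le\eta\theta_{i,r}\big(b_r-\tfrac14\|e_{i,r}\|^2\big).\tag{14}$$

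Next, we claim that
$$R_r^2(\Theta^r_{i\to m})^+\le8b_r.\tag{15}$$
If $b_r\ge R_r^2/8$, this follows from $\Theta\le1$. Otherwise $\|h_r\|\ge(\sqrt7-1)R_r/\sqrt8\ge R_r/2$. Then $f(z_r)\ge R_r^2/(8L)$, and (15) follows from (14) and $k\le1$.

The gradient step is nonexpansive, so $\|z_t-z_{t-j}\|\le\eta jR_{t-j}$. The Lipschitz bound on $\sqrt f$ gives
$$f(z_t)\le2f(z_{t-j})+\eta kj^2R_{t-j}^2.$$
Combining this with (14) and (15), we obtain
$$f(z_t)(\Theta^{t-j}_{i\to m})^+\le\eta(2+8kj^2)\lambda^{-j}b_t.$$
Since $\ell/\lambda\le(1+\ell)/2$,
$$\sum_{j\ge1}(\ell/\lambda)^j(2+8kj^2)\le4J+128kJ^3\le5J.$$
If task $i$ is admitted in round $t$, it follows that
$$0<f(z_t)\sum_{j=0}^t\ell^j\Theta^{t-j}_{i\to m}\le\eta\theta_{i,t}\big(b_t-\tfrac14\|e_{i,t}\|^2\big)+5\eta Jb_t.$$
As $\theta_{i,t}\ge1/(2\rho)$, every admitted task satisfies $\|e_{i,t}\|^2\le Kb_t$. Hence
$$\|\bar e_t\|^2\le Kb_t.\tag{16}$$

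Finally, let $\Delta=g_t-g_{t+1}$ and $\pi=\langle\Delta,v_t\rangle$. By (9), $\|\Delta\|^2\le k\pi$ and $\eta\mu\|v_t\|^2\le\pi$. In particular, $2\langle\Delta,\bar e_t\rangle\le\pi/2+2k\|\bar e_t\|^2$. Using $k\le1/4$ and (12), we get
$$\begin{aligned}\|g_t\|^2-\|g_{t+1}\|^2&=2\pi-2\langle\Delta,\bar e_t\rangle-\|\Delta\|^2\ge\pi-2k\|\bar e_t\|^2,\\ R_t^2-R_{t+1}^2&=\tfrac{\eta\mu}4\big(s_t+\|v_t-\bar e_t\|^2\big)\le\tfrac k4b_t+\tfrac\pi2+\tfrac k2\|\bar e_t\|^2,\\ \|g_t-h_t\|^2&\le2\|\Delta\|^2+2k^2\|\bar e_t\|^2\le\tfrac\pi2+\tfrac k2\|\bar e_t\|^2.\end{aligned}$$
Subtracting the last two inequalities from the first and applying (16) gives
$$s_{t+1}-b_t\ge-\tfrac k4b_t-3k\|\bar e_t\|^2\ge-4Kk\,b_t.$$
This proves (13). ∎

## References

[1] Y. Yang, T. Yang, X. Wu, Z. Guo, and B. Hu, "Efficient UAV swarm-based multi-task federated learning with dynamic task knowledge sharing," arXiv:2503.09144, 2025.

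[2] C. Fifty, E. Amid, Z. Zhao, T. Yu, R. Anil, and C. Finn, "Efficiently identifying task groupings for multi-task learning," in *Proc. NeurIPS*, 2021.

[3] E. M. Chayti, S. P. Karimireddy, S. U. Stich, N. Flammarion, and M. Jaggi, "Linear speedup in personalized collaborative learning," arXiv:2111.05968, 2021.

[4] C. Philippenko, B. Le Bars, K. Scaman, and L. Massoulié, "Adaptive collaboration for online personalized distributed learning with heterogeneous clients," arXiv:2507.06844, 2025.

[5] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

[6] Y. Du, W. M. Czarnecki, S. M. Jayakumar, M. Farajtabar, R. Pascanu, and B. Lakshminarayanan, "Adapting auxiliary losses using gradient similarity," arXiv:1812.02224, 2018.

[7] C. Xie, O. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," in *Proc. ICML*, 2019.

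[8] J. Regatti, H. Chen, and A. Gupta, "ByGARS: Byzantine SGD with arbitrary number of attackers," arXiv:2006.13421, 2020.

[9] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *Proc. ICLR*, 2018.

[10] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
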